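\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pp}{\textsf{P}}
\newcommand{\qq}{\textsf{Q}}
\newcommand{\ee}{\textsf{E}}
\newcommand{\rone}{\mathbb{R}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\textsf{Var}}

\title{\textbf{A capacity formula for the optimal trials factor of stochastically dependent likelihood ratios}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Searching for a signal in many overlapping groups of data multiplies the false alarm probability needed to reach a given power. This paper identifies the least possible multiplier with $e^C$, where $C$ is the Shannon capacity of the family of alternatives, in two settings. For any compact set of Gaussian shifts of common length $\mu$, the maximin power at level $\alpha$ is within $7C/\mu^2$ of the power of a single test at level $\alpha e^{-C}$. Hence, at fixed power, the multiplier is $e^C(1+o(1))$ if $\mu\to\infty$ and $C=o(\mu)$, and this range cannot be enlarged in general. The same formula holds for any family of groups of $n$ independent observations and any fixed pair of densities with square-integrable, non-lattice log-likelihood ratio, if $C=o(\sqrt n/\log n)$. For local alternatives in regular parametric models, the optimum is attained by a function of the vector of Wilks statistics, and it is evaluated asymptotically for sliding windows.
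\end{abstract}

\section{Introduction and main results}

The theorem of Wilks \cite{wilks} gives the significance of one likelihood ratio. Dolera and Bulgarelli \cite{DB} considered $P$ independent samples, pooled them into the $M=P-G+1$ groups of $G$ consecutive samples, and found the joint limiting law of the $M$ likelihood ratios. Their motivation was the automatic search for $\gamma$-ray flares with the AGILE satellite. A flare may start at any time, so many dependent trials are made, and the false alarm probability of the search is larger than that of one trial. The ratio of the two is called the \emph{trials factor}.

The joint law allows one to calibrate a given rule, but it does not say how much of the trials factor is unavoidable. For strong signals, the answer should be $M$ if the groups are disjoint and $1$ if they coincide. This paper gives the answer for an arbitrary pattern of overlaps, within the ranges stated below. The least trials factor, over all tests with a prescribed power, is asymptotically $e^C$. Here $C$ is the capacity of the channel whose input is the alternative and whose output is the data.

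Earlier work is of three kinds. The first computes the trials factor of the largest likelihood ratio, as in \cite{davies,GV}; see \cite{GRL} for a recent account. The second determines the signal strength needed for detection, to first order for scans \cite{ADH} and through general bounds for families of subsets \cite{ABDL}. For arbitrary sets of Gaussian shifts and fixed error probabilities, this strength has recently been found up to a constant factor \cite{APV,blocks}. Such results do not determine the trials factor, since multiplying a small level by a constant changes the required signal strength $\mu$ by only $O(1/\mu)$. Walther and Perry \cite{WP} explain why these small terms matter in practice.

The third kind is closest to the present paper. For smooth finite-dimensional families, Clarke and Barron \cite{CB} related composite testing to the redundancy of Bayes mixtures, and Huang and Moulin \cite{HM} obtained refined error asymptotics. Bayer and Seljak \cite{BS} used Laplace's approximation to read the trials factor as a ratio of prior to posterior volume. In coding theory, ratios of Neyman--Pearson functions bound the size of codes \cite{PPV} and serve as finite-length analogues of mutual information \cite{yang}. What appears to be new here is that the optimal trials factor equals $e^C$ up to a factor $1+o(1)$, with no smoothness, symmetry or dimension assumption on the family.

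The problem is formalized as follows. Let $\pp_0$ be the null law and $\{\pp_v\}_{v\in\VV}$ a family of alternatives equivalent to $\pp_0$. Put $\ell_v:=\log(\ud\pp_v/\ud\pp_0)$. In every setting below the alternatives are \emph{equally detectable}: the law of $\ell_v$ under $\pp_v$ does not depend on $v$. Let $\beta_0(\alpha)$ be the power of the most powerful level-$\alpha$ test against one known $v$. When $v$ is unknown, the best guaranteed power is
$$
\beta^*(\alpha):=\sup_{\phi:\ \ee_0\phi\le\alpha}\ \inf_{v\in\VV}\ee_v\phi ,
$$
where $\phi$ ranges over randomized tests. Let $\alpha_0(\beta)$ and $\alpha^*(\beta)$ be the least levels at which $\beta_0$ and $\beta^*$ reach $\beta\in(0,1)$. The \emph{optimal trials factor} is $\alpha^*(\beta)/\alpha_0(\beta)$.

For a prior $\pi$ on $\VV$, set $\qq_\pi:=\int\pp_v\,\pi(\ud v)$, $L_\pi:=\ud\qq_\pi/\ud\pp_0$, and
$$
D_\pi(v):=\KL(\pp_v\,\|\,\qq_\pi),\qquad \mathcal I(\pi):=\int D_\pi\,\ud\pi,\qquad C:=\sup_\pi\mathcal I(\pi).
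$$
Thus $\mathcal I(\pi)$ is the mutual information between $v$ and the data, and $C$ is the capacity. It involves neither the null law, nor the level, nor the power.

The first result concerns Gaussian shifts. If $\Phi$ is the standard normal distribution function, then in this case $\beta_0(\alpha)=\Phi(\mu+\Phi^{-1}(\alpha))$.

\begin{thm}\label{thm:gauss}
\emph{Let $\VV$ be any nonempty compact subset of the sphere of radius $\mu>0$ centered at the origin of $\rone^N$. Let $\pp_0=\mathcal N(0,\mathrm{Id})$ and $\pp_v=\mathcal N(v,\mathrm{Id})$.}
\begin{enumerate}
\item[a)] \emph{For every $\alpha\in(0,1)$,}
\begin{equation}\label{eq:main}
-\frac{7C}{\mu^2}\ \le\ \beta^*(\alpha)-\beta_0(\alpha e^{-C})\ \le\ \frac{6C}{\mu^2}\ .
\end{equation}
\emph{If $\beta$ is fixed, $\mu\to\infty$ and $C=o(\mu^2)$, then}
\begin{equation}\label{eq:log}
\log\frac{\alpha^*(\beta)}{\alpha_0(\beta)}=C+O\Big(\frac C\mu\Big).
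\end{equation}
\emph{In particular, $\alpha^*(\beta)/\alpha_0(\beta)\sim e^C$ if $C=o(\mu)$.}
\item[b)] \emph{Let $\pi^*$ be a prior attaining $C$. The level-$\alpha$ test that rejects for large $L_{\pi^*}$ has power at least $\beta^*(\alpha)-K(1+C)/\mu^2$ at every $v\in\VV$, where $K$ is an absolute constant.}
\item[c)] \emph{Let $\beta$ be fixed, $\mu\to\infty$ and $0<c=o(\mu^2)$. There are finite sets $\VV$ with $C\sim c$ for which the remainder in (\ref{eq:log}) is $-(\Phi^{-1}(\beta)+o(1))\,C/\mu$.}
\end{enumerate}
\end{thm}

By c), with $\beta\neq1/2$, the order of the error in (\ref{eq:main}) is optimal and the condition $C=o(\mu)$ cannot be weakened. The bound (\ref{eq:main}) ceases to be informative when $C$ is comparable to $\mu^2$.

The formula is not a Gaussian peculiarity. Let $f_0\ne f_1$ be equivalent densities, and let $\VV$ be any nonempty family of subsets of $\{1,\dots,N\}$, each of cardinality $n$. The observations $X_1,\dots,X_N$ are independent. Under $\pp_0$ they all have density $f_0$. Under $\pp_v$, those with index in $v$ have density $f_1$ and the others have density $f_0$.

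\begin{thm}\label{thm:general}
\emph{Fix $f_0$, $f_1$ and $\beta$, and assume that $Y:=\log(f_1/f_0)(X)$ has a finite second moment under both densities. Let $n\to\infty$, with $N$ and $\VV$ depending arbitrarily on $n$ subject to $C=o(\sqrt n/\log n)$. If the law of $Y$ is non-lattice, then}
$$
\frac{\alpha^*(\beta)}{\alpha_0(\beta)}=e^C(1+o(1)).
$$
\emph{If it is lattice, the ratio of the left-hand side to $e^C$ stays bounded away from $0$ and $\infty$.}
\end{thm}

No normal approximation of the experiment is involved here: the alternative is fixed and $\alpha_0(\beta)$ is exponentially small in $n$. The example behind Theorem \ref{thm:gauss}\,c) shows that the conclusion can fail when $C$ is of order $\sqrt n$. Whether the factor $\log n$ is needed is left open.

Now return to the framework of \cite{DB}. The model is $\{f(\cdot\,|\,\theta)\}$, with $\theta$ in an open set $\Theta\subset\rone^d$, and $\Theta_0:=\{\theta\in\Theta:\theta_1=\dots=\theta_r=0\}$. There are $P$ independent samples, whose sizes satisfy $n_p\to\infty$ and $n_p/\sum_qn_q\to\tau_p>0$. The groups $A_1,\dots,A_M$ are arbitrary nonempty subsets of $\{1,\dots,P\}$. Let $N_i:=\sum_{p\in A_i}n_p$, and let $\lambda_i$ be the likelihood ratio for $\Theta_0$ computed from the $i$-th group. At a point $\theta^0\in\Theta_0$, assume the following.
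\begin{enumerate}
\item[i)] \emph{$f$ is positive, and $\log f$ is $C^2$ in $\theta$, with Hessian dominated near $\theta^0$ by an $f(\cdot\,|\,\theta^0)$-integrable function;}
\item[ii)] \emph{the score has mean zero, and its covariance $\mathrm I$ is positive definite and equals minus the expected Hessian;}
\item[iii)] \emph{in each group, the maximum likelihood estimators over $\Theta$ and $\Theta_0$ exist and are consistent.}
\end{enumerate}
Split $\mathrm I$ into blocks according to the first $r$ and the last $d-r$ coordinates. Let $\mathrm I_e:=\mathrm I_{11}-\mathrm I_{12}\mathrm I_{22}^{-1}\mathrm I_{21}$, with $\mathrm I_e:=\mathrm I$ if $r=d$. A \emph{flare of strength $\mu$} is a pair $(i,h)$, where $h=(h_1,h_2)\in\rone^r\times\rone^{d-r}$ and $|\mathrm I_e^{1/2}h_1|=\mu$. Under it, the samples in $A_i$ have parameter $\theta^0+h/\sqrt{N_i}$ and the others have parameter $\theta^0$.

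Let $e_i\in\rone^P$ be the unit vector proportional to $(\sqrt{\tau_p}\,1_{\{p\in A_i\}})_p$. The numbers $\rho_{i,j}:=\langle e_i,e_j\rangle$ are the correlations found in \cite{DB}. Put
\begin{equation}\label{eq:V}
\VV:=\{e_i\otimes b\ :\ 1\le i\le M,\ b\in\rone^r,\ |b|=\mu\}\subset\rone^{Pr}.
\end{equation}
Finally, let $g(s):=e^{-\mu^2/2}\ee[e^{\mu sU_1}]$, where $U$ is uniform on the unit sphere of $\rone^r$.

\begin{thm}\label{thm:wilks}
\emph{Assume} i)--iii)\emph{, and fix the groups, $\mu$ and $\alpha$. Among all sequences of tests with asymptotic level at most $\alpha$ at $\theta^0$, the largest asymptotic power guaranteed against every flare of strength $\mu$ is $\beta^*(\alpha)$ for the Gaussian set (\ref{eq:V}). It therefore obeys Theorem \ref{thm:gauss}. It is attained by a rejection region}
$$
\sum_{i=1}^M\omega_i\,g\big(\sqrt{-2\log\lambda_i}\big)>c,
$$
\emph{where the weights $\omega_i\ge0$ and the constant $c$ depend only on $(\rho_{i,j})$, $r$, $\mu$ and $\alpha$.}
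\end{thm}

Thus the vector of likelihood ratios loses nothing for this problem, even against tests that know $\theta^0$. The last result evaluates the optimum for sliding windows, the sample sizes having already been sent to infinity. Let $\alpha_1(\beta)$ be the level at which the Wilks test on one prescribed group has limiting power $\beta$. For $\kappa>0$, let $(W_k)_{k\in\mathbb Z}$ consist of two independent random walks started from $W_0=0$, one in each direction, with $\mathcal N(-\kappa,2\kappa)$ steps. Define $H(\kappa):=\ee\log\sum_ke^{W_k}$.

\begin{thm}\label{thm:sliding}
\emph{In (\ref{eq:V}), let the $\tau_p$ be equal and $A_i=\{i,\dots,i+G-1\}$. Fix $r$ and $\beta$. Let $\mu\to\infty$ and $M\to\infty$, with $\mu^2/G\to\kappa\in(0,\infty)$ and $\mu^2M\alpha_1(\beta)\to0$. Then}
$$
\frac{\alpha^*(\beta)}{\alpha_1(\beta)}\sim Me^{-H(\kappa)}.
$$
\emph{Moreover, $e^{-H(\kappa)}\sim e^{-1-\gamma}\kappa$ as $\kappa\to0$, where $\gamma$ is Euler's constant.}
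\end{thm}

For finely spaced windows, the best possible search therefore costs about $0.2065\,\mu^2$ trials per window length. Since $\alpha_1(\beta)=e^{-\mu^2/2+O(\mu)}$, the theorem allows $M$ as large as $e^{(1/2-\epsilon)\mu^2}$, which is arbitrarily close to the first-order detection boundary.

\section{Proofs}

The idea is that $\log L_\pi-\ell_v$ depends only weakly on $\ell_v$, to a degree controlled by $\mathcal I(\pi)$. Replacing it by its mean $-D_\pi(v)$ then changes error probabilities much less than the size of its fluctuations would suggest. Below, $K$ denotes constants that may change from line to line.

\subsection{A common reduction}

The following classical facts hold for finite families and for compact sets of Gaussian shifts. There is a prior $\pi^*$ such that $D_{\pi^*}\le C$ everywhere, with equality $\pi^*$-almost everywhere, and $C\le\sup_v\KL(\pp_v\|\qq)$ for every law $\qq$ \cite{kemp,haus}. Let $\beta_\pi(\alpha)$ be the best power against $\qq_\pi$. By the minimax theorem, a maximin test exists and $\beta^*(\alpha)=\min_\pi\beta_\pi(\alpha)$. The Neyman--Pearson lemma gives
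\begin{equation}\label{eq:dual}
\beta_\pi(\alpha)=\min_x\{\alpha e^x+J_\pi(x)\},\qquad \beta_0(\alpha)=\min_x\{\alpha e^x+J(x)\},
\end{equation}
where $J_\pi(x):=\ee_0(L_\pi-e^x)_+$ and $J(x):=\ee_0(e^{\ell_v}-e^x)_+$.

Put $F_v:=\log L_\pi-\ell_v$ and $V_v:=F_v+D_\pi(v)$, so that $\ee_vV_v=0$. Let $\mathcal E$ be an independent standard exponential variable. A change of measure gives $J(x)=\pp_v[\ell_v-\mathcal E>x]$ and
\begin{equation}\label{eq:J}
J_\pi(x)=\int\pp_v[\ell_v+V_v-\mathcal E>x+D_\pi(v)]\,\pi(\ud v).
\end{equation}
Since $\mathcal I(\pi)\le C$, there is $c_\pi\in[0,C]$ such that $\tilde D_\pi:=\max\{D_\pi,c_\pi\}$ has $\pi$-mean exactly $C$.

\begin{lem}\label{lem:red}
\emph{For every prior, $\Var_\pi\tilde D_\pi\le2+C$. Suppose also that, for all $\pi$ and $x$,}
\begin{align}
\Big|J_\pi(x)-\int J(x+D_\pi)\,\ud\pi\Big|&\le\epsilon_1,\label{eq:e1}\\
\int J(x+\tilde D_\pi)\,\ud\pi&\ge J(x+C)-\epsilon_2.\label{eq:e2}
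\end{align}
\emph{Then $-\epsilon_1-\epsilon_2\le\beta^*(\alpha)-\beta_0(\alpha e^{-C})\le\epsilon_1$. Consequently, whenever the arguments lie in $(0,1)$,}
\begin{equation}\label{eq:inv}
e^C\alpha_0(\beta-\epsilon_1)\le\alpha^*(\beta)\le e^C\alpha_0(\beta+\epsilon_1+\epsilon_2).
\end{equation}
\end{lem}

\begin{proof}
Let $\pi_B$ be $\pi$ conditioned on a set $B$ of positive mass. Since $\qq_\pi\ge\pi(B)\qq_{\pi_B}$,
$$
\int D_\pi\,\ud\pi_B\le\mathcal I(\pi_B)-\log\pi(B)\le C-\log\pi(B).
$$
Taking $B=\{D_\pi>C+s\}$ gives $\pi(B)\le e^{-s}$ for $s\ge0$. Hence $(\tilde D_\pi-C)_+$ has mean at most $1$ and second moment at most $2$. The variable $(C-\tilde D_\pi)_+$ has the same mean and is bounded by $C$, so its second moment is at most $C$. This proves the variance bound.

For $\pi^*$, (\ref{eq:e1}) gives $J_{\pi^*}(x)\le J(x+C)+\epsilon_1$. For every $\pi$, since $J$ decreases, $J_\pi(x)\ge J(x+C)-\epsilon_1-\epsilon_2$. Insert these bounds in (\ref{eq:dual}) and note that $\min_x\{\alpha e^x+J(x+C)\}=\beta_0(\alpha e^{-C})$. Inverting the resulting inequalities gives (\ref{eq:inv}).
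\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

The first step is an application of Stein's method.

\begin{lem}\label{lem:stein}
\emph{Let $\xi\sim\mathcal N(0,\mathrm{Id})$ and $|v|=\mu$. Let $V=V(\xi)$ be centered and $C^1$, with bounded gradient. Then}
$$
\sup_x\big|\pp[\langle v,\xi\rangle+V\le x]-\Phi(x/\mu)\big|\le\frac{2\,\ee|\langle v,\nabla V\rangle|+\ee V^2}{\mu^2}.
$$
\end{lem}

\begin{proof}
Put $Z:=\langle v,\xi\rangle/\mu$, $T:=Z+V/\mu$ and $a:=\langle v,\nabla V\rangle/\mu^2$. Let $h$ be a smooth mixture of indicators of left half-lines. The bounded solution of $f'(y)-yf(y)=h(y)-\ee h(Z)$ satisfies $|f'|\le1$ \cite[Lemma 2.3]{CGS}. Gaussian integration by parts gives $\ee[Zf(T)]=\ee[(1+a)f'(T)]$, so
$$
\ee h(T)-\ee h(Z)=-\ee[af'(T)]-\mu^{-1}\ee[V(f(T)-f(Z))]-\mu^{-1}\ee[Vf(Z)].
$$
The first two terms are bounded in absolute value by $\ee|a|$ and $\ee V^2/\mu^2$. With $Z'$ an independent copy of $Z$, the Gaussian covariance identity gives
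$$
\mu^{-1}\ee[Vf(Z)]=\int_0^1\ee\big[a\,f'(sZ+\sqrt{1-s^2}Z')\big]\ud s,
$$
which is also bounded by $\ee|a|$. Let $h$ tend to an indicator.
\end{proof}

\noindent\emph{Part} a). Under $\pp_v$, write the observation as $X=v+\xi$. Then $\ell_v=\mu^2/2+\langle v,\xi\rangle$ and
$$
F_v=\log\int\exp\big\{\langle v'-v,\xi\rangle-\tfrac12|v'-v|^2\big\}\pi(\ud v').
$$
Let $m$ be the posterior mean, and let $\Sigma_v$ be the posterior mean of $|v'-v|^2$. Then $\nabla F_v=m-v$. Because all the alternatives have the same length,
$$
\langle v,v-m\rangle=\Sigma_v/2\ge0 .
$$
The Gaussian Poincar\'e inequality gives $\ee_vV_v^2\le\ee_v|m-v|^2$. By Lemma \ref{lem:stein}, the Kolmogorov distance under $\pp_v$ between the laws of $\ell_v+V_v$ and $\ell_v$ is at most
\begin{equation}\label{eq:Delta}
\Delta(v):=\frac{\ee_v\Sigma_v+\ee_v|m-v|^2}{\mu^2}\le\frac{2\,\ee_v\Sigma_v}{\mu^2}.
\end{equation}

Let $\sigma_\pi^2:=\int\ee_v|m-v|^2\pi(\ud v)$. Given $X$, the true $v$ and a posterior draw $v'$ are independent with the same law, so $\int\ee_v\Sigma_v\,\pi(\ud v)=2\sigma_\pi^2$. By \cite{GSV}, $\mathcal I(\pi)$ is half the integral over $s\in[0,1]$ of the minimum mean square error for estimating $v$ from $\sqrt s\,v+\xi$. This error decreases in $s$, so $\sigma_\pi^2\le2\mathcal I(\pi)$. Therefore
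\begin{equation}\label{eq:avg}
\int\Delta\,\ud\pi=3\sigma_\pi^2/\mu^2\le6C/\mu^2 ,
\end{equation}
and (\ref{eq:J}) yields (\ref{eq:e1}) with $\epsilon_1=6C/\mu^2$.

Next, $\Var_\pi\tilde D_\pi\le8C$. Indeed, if the diameter of $\VV$ is at most $4$, convexity of the divergence gives $0\le\tilde D_\pi\le8$, and the claim follows. Otherwise, a two-point prior and Pinsker's inequality give $C\ge(2\Phi(2)-1)^2/2>2/7$, so that $2+C\le8C$. Since $|J''|\le\max|\Phi''|/\mu^2\le1/(4\mu^2)$, Taylor's formula gives (\ref{eq:e2}) with $\epsilon_2=C/\mu^2$.

Lemma \ref{lem:red} now proves (\ref{eq:main}). The derivative of $\log\alpha_0(\beta)=\log\Phi(\Phi^{-1}(\beta)-\mu)$ is $O(\mu)$ on compact subsets of $(0,1)$. Hence (\ref{eq:inv}) gives (\ref{eq:log}).

\medskip\noindent\emph{Part} b). Take $\pi=\pi^*$. The main point is the bound
\begin{equation}\label{eq:contr}
\ee_v\Sigma_v\le K(1+C)\qquad\text{for every }v\in\VV.
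\end{equation}
It is proved by the usual covering argument for posterior contraction; see \cite{GGV}.

Let $R^2:=8\log(5e^C)$, and suppose that $\VV$ contains $k:=\lfloor4e^C\rfloor+1$ points at mutual distances at least $R$. Use $\log\sum a_j\le2\log\sum\sqrt{a_j}$, Jensen's inequality and $\ee_ve^{(\ell_{v'}-\ell_v)/2}=e^{-|v'-v|^2/8}$. They show that the uniform prior on these points has information at least
$$
\log k-2\log(1+ke^{-R^2/8})\ge\log(k/4)>C,
$$
which is impossible. Thus $\VV$ is covered by at most $4e^C$ balls of radius $R$.

Fix $v$ and put $\Lambda_s:=\int_{|v'-v|>s}e^{\ell_{v'}-\ell_v}\pi(\ud v')$, for $s\ge4R$. A ball of the cover that meets $\{|v'-v|>s\}$ is at distance at least $s/2$ from $v$. A half-space therefore separates $\pp_v$ from every mixture over that ball, with both error probabilities at most $e^{-s^2/32}$. Apply the Cauchy--Schwarz inequality on the half-space and on its complement, and sum over the balls. This gives
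$$
\ee_v\sqrt{\Lambda_s}\le8e^{C-s^2/64}.
$$

Since $D_\pi(v)\le C$,
$$
e^{-C/2}\le\ee_ve^{F_v/2}\le\pi\{|v'-v|\le s\}^{1/2}+8e^{C-s^2/64}.
$$
So a ball about $v$ of radius $s_0\le K\sqrt{1+C}$ has prior mass at least $e^{-C}/4$. Jensen's inequality on this ball gives
$$
F_v\ge-C-\log4-s_0^2/2+\langle\bar v,\xi\rangle
$$
for a fixed vector with $|\bar v|\le s_0$. Hence $\ee_ve^{-F_v/2}\le e^{K(1+C)}$. The posterior mass of $\{|v'-v|>s\}$ is $e^{-F_v}\Lambda_s\le1$, and
$$
\ee_v[e^{-F_v}\Lambda_s]\le\ee_v\big[(e^{-F_v}\Lambda_s)^{1/4}\big]\le\big(\ee_ve^{-F_v/2}\big)^{1/2}\big(\ee_v\sqrt{\Lambda_s}\big)^{1/2}\le e^{K(1+C)-s^2/128}.
$$
Integrating the minimum of this bound and $1$ against $2s\,\ud s$ proves (\ref{eq:contr}).

The function $L_\pi$ is real analytic and nonconstant, so its law has no atoms. Let $\{\log L_\pi>x\}$ be the level-$\alpha$ rejection region, and put $b:=\Phi((\mu^2/2-C-x)/\mu)$. By (\ref{eq:Delta}), (\ref{eq:contr}) and $D_\pi\le C$, its power at every $v$ is at least $b-K(1+C)/\mu^2$. By (\ref{eq:avg}) and $D_\pi=C$ almost everywhere, $\beta^*(\alpha)\le\beta_\pi(\alpha)\le b+6C/\mu^2$. This proves b).

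\medskip\noindent\emph{Part} c). Let $u_0,\dots,u_M$ be the standard basis of $\rone^{M+1}$. Put $\nu:=\sqrt{\mu^2-2c}$ and $\VV:=\{\nu u_0+\sqrt{2c}\,u_i:1\le i\le M\}$. Keep $\mu$ and $c$ fixed and let $M\to\infty$. For the uniform prior,
$$
L_\pi=e^{\nu X_0-\nu^2/2}\,\frac1M\sum_{i=1}^Me^{\sqrt{2c}X_i-c}\longrightarrow e^{\nu X_0-\nu^2/2}\quad\text{in }L^2(\pp_0).
$$
Thus $\mathcal I(\pi)=\mu^2/2-\ee_0[L_\pi\log L_\pi]\to c$. Also $C\le c$, by comparison with $\qq=\mathcal N(\nu u_0,\mathrm{Id})$. So $C\to c$.

Put $z:=\Phi^{-1}(\beta)$. The same convergence, together with the test based on $X_0$ alone, gives $\alpha^*(\beta)\to\Phi(z-\nu)$. The normal hazard rate at $s$ is $s+O(1/s)$. Hence, as $\mu\to\infty$,
$$
\log\frac{\Phi(z-\nu)}{\Phi(z-\mu)}=c-z(\mu-\nu)+O(c/\mu^2)=c-(z+o(1))\frac c\mu .
$$
It remains to take $M$ large enough for each $\mu$. In the setting of Theorem \ref{thm:general}, this example is realized by $f_0=\mathcal N(0,1)$, $f_1=\mathcal N(1,1)$, $n=\mu^2$, and groups made of a common core and disjoint remainders of integer size $2c$. \qed

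\subsection{Proof of Theorem \ref{thm:general}}

In this subsection constants may depend on $f_0$ and $f_1$. Let $y$ have the law of $Y-\ee Y$ under $f_1$. Let $\sigma^2>0$ be its variance and $\psi$ its characteristic function. Fix $t_1>0$ such that, on $[0,t_1]$,
$$
\psi\ne0,\qquad|\psi'/\psi|\le1,\qquad\mathrm{Re}\,(\psi'/\psi)(t)\le-\sigma^2t/2 .
$$

The next lemma replaces Lemma \ref{lem:stein}. Its proof uses Tikhomirov's differential equation for the characteristic function \cite{tikh} and a resampling identity as in \cite{chat}.

Let $X_1,\dots,X_n$ be independent with density $f_1$. Let $y_j$ be the corresponding copies of $y$, and put $S:=\sum y_j$. Let $V$ be a centered function of the $X_j$ and of further independent variables. Write $V^{(j)}$ for $V$ with $X_j$ replaced by an independent copy $X_j'$, and set
$$
\eta_j:=\ee\big[(1+|y_j|+|y_j'|)\,|V-V^{(j)}|\big],\qquad\Gamma:=\ee V^2+\sum_{j=1}^n\eta_j .
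$$

\begin{lem}\label{lem:fourier}
\emph{Let $T=t_1$ or, if $y$ is non-lattice, let $T\ge t_1$ be arbitrary. For all $n$ larger than a constant depending on $T$,}
$$
\sup_x\big|\pp[S+V-\mathcal E\le x]-\pp[S-\mathcal E\le x]\big|\le K_T\frac{(1+\Gamma)\log n}{n}+\frac K{T\sqrt n},
$$
\emph{where $K$ does not depend on $T$.}
\end{lem}

\begin{proof}
Let $\varphi(t):=\ee e^{it(S+V)}$ and $a_j(t):=\ee e^{it(S-y_j+V^{(j)})}$. By symmetry it suffices to consider $t\ge0$. Since $y_j$ is independent of $S-y_j+V^{(j)}$,
$$
|\varphi-\psi a_j|\le t\eta_j,\qquad\big|\ee[iy_je^{it(S+V)}]-\psi'a_j\big|\le t\eta_j .
$$
Let $S_j$ be $S$ with its first $j$ summands replaced by their copies. Then $S_n$ is independent of $V$. Telescoping, and exchanging $X_j$ with $X_j'$ in the $j$-th term, gives
$$
\ee[Ve^{itS}]=\frac12\sum_{j=1}^n\ee\big[(V-V^{(j)})(e^{itS_{j-1}}-e^{itS_j})\big].
$$
Hence $|\ee[Ve^{it(S+V)}]|\le t\,\ee V^2+\frac t2\sum\eta_j$. Altogether,
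$$
|\varphi'-n(\psi'/\psi)\varphi|\le3t\Gamma\qquad(0\le t\le t_1).
$$
Integrating the derivative of $\varphi/\psi^n$ yields, in the same range,
$$
|\varphi(t)-\psi(t)^n|\le3\Gamma\int_0^ts\,e^{-n\sigma^2(t^2-s^2)/4}\ud s\le K\Gamma\min\{t^2,1/n\}.
$$

If $T>t_1$, then $|\psi|$ is bounded away from $1$ on $[t_1,T]$. Choose an integer $k\le K_T\log n$ with $|\psi|^k\le1/n$ there. Inside $V$, resample the $k$ variables with the smallest $\eta_j$. This changes $V$ by at most $k\Gamma/n$ in $L^1$, and makes it independent of $k$ summands of $S$. So $|\varphi(t)|\le1/n+Tk\Gamma/n$ on $[t_1,T]$. It follows that
$$
\int_{-T}^T\frac{|\varphi(t)-\psi(t)^n|}{|t|}\,\ud t\le K_T\frac{(1+\Gamma)\log n}n .
$$
Finally, the concentration inequality $\sup_x\pp[x<S\le x+1]\le K/\sqrt n$ shows that $S-\mathcal E$ has a density bounded by $K/\sqrt n$. Esseen's smoothing inequality completes the proof. Both inequalities are in \cite{petrov}.
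\end{proof}

The lemma is applied under $\pp_v$, with $S=\ell_v-\ee_v\ell_v$ and $V=V_v$. Call the resulting quantity $\Gamma_v$. The claim is that, for every prior,
\begin{equation}\label{eq:Gamma}
\int\Gamma_v\,\pi(\ud v)\le K\,\mathcal I(\pi).
\end{equation}

For $1\le j\le N$, let $X_{-j}$ denote the data without $X_j$. Let $m_j$ be the posterior probability, given $X_{-j}$, that $j$ belongs to the anomalous set. Then $L_\pi$ is the product of a function of $X_{-j}$ and $1-m_j+m_je^{Y_j}$, where $Y_j:=\log(f_1/f_0)(X_j)$. So, up to an additive function of $X_{-j}$, the variable $F_v$ equals
$$
\zeta:=\log(1-q_j+q_je^{U}),\qquad(q_j,U):=\begin{cases}(1-m_j,\,-Y_j)&\text{if }j\in v,\\(m_j,\,Y_j)&\text{if }j\notin v.\end{cases}
$$
If $U<0$, concavity gives $q_jU\le\zeta\le0$. If $U\ge0$, then $0\le\zeta\le\log(1+q_je^U)$. Since $\log(1+s)\le\min\{s,\sqrt s\}$,
$$
|\zeta|\le q_j(|U|+e^U),\qquad\zeta^2\le q_j(U^2+e^U).
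$$
Under $\pp_v$, the variable $U$ is independent of $X_{-j}$. Moreover $\ee e^U=1$, and $\ee U^2$ and $\ee[|U|e^U]$ are finite by assumption. Therefore $\eta_j\le K\ee_vq_j$ for $j\in v$, and $\ee_v(V_v-V_v^{(j)})^2\le K\ee_vq_j$ for all $j$. The Efron--Stein inequality gives $\Gamma_v\le K\sum_j\ee_vq_j$.

Now draw $v$ from $\pi$. Conditioning on $X_{-j}$ gives $\ee q_j=2\ee[m_j(1-m_j)]$. Let $\delta>0$ be the total variation distance between $f_0$ and $f_1$, and write $I(\cdot\,;\cdot\,|\,\cdot)$ for conditional mutual information. Pinsker's inequality gives
$$
I(v;X_j\,|\,X_{-j})\ge2\delta^2\,\ee[m_j(1-m_j)].
$$
The observations are independent given $v$, so
$$
I(v;X_j\,|\,X_{-j})\le I(v,X_{>j};X_j\,|\,X_{<j})=I(v;X_j\,|\,X_{<j}).
$$
By the chain rule, the right-hand sides sum to $\mathcal I(\pi)$. This proves (\ref{eq:Gamma}).

By (\ref{eq:J}), (\ref{eq:Gamma}) and Lemma \ref{lem:fourier}, condition (\ref{eq:e1}) holds with
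$$
\epsilon_1=K_T\frac{(1+C)\log n}n+\frac K{T\sqrt n}.
$$
Condition (\ref{eq:e2}) holds with a bound of the same form. To see this, apply Lemma \ref{lem:fourier} with $V=C-\tilde D_\pi(v')$, where $v'\sim\pi$ is independent of $S$; then $\Gamma\le2+C$. Since $C=o(\sqrt n/\log n)$, both errors are $O(n^{-1/2})$. In the non-lattice case $T$ is arbitrary, so they are $o(n^{-1/2})$.

In view of (\ref{eq:inv}), it remains to show that $\log\alpha_0$ has Lipschitz constant $O(\sqrt n)$ on compact subsets of $(0,1)$. Let $x$ be the critical value of $\ell_v$ in the Neyman--Pearson test of power $\beta$. The function $\alpha_0$ is convex, and $e^{-x}$ is a subgradient at $\beta$. The central limit theorem gives $x-\ee_v\ell_v=O(\sqrt n)$. Let $s$ be the span in the lattice case, and $s=1$ otherwise. The local limit theorem \cite{petrov,stone} gives
$$
\alpha_0(\beta)\ge e^{-x-s}\,\pp_v[x<\ell_v\le x+s]\ge\frac{e^{-x}}{K\sqrt n},
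$$
uniformly for $\beta$ in compact sets. This is the required bound. \qed

\subsection{Proof of Theorem \ref{thm:wilks}}

Put $\mathrm B:=\mathrm I_e^{-1/2}(\mathrm{Id}_r,\,-\mathrm I_{12}\mathrm I_{22}^{-1})$. Then $\mathrm B\,\mathrm I\,{}^t\mathrm B=\mathrm{Id}_r$ and $\mathrm B\,\mathrm I\,h=\mathrm I_e^{1/2}h_1$. Let $Z_p$ be $n_p^{-1/2}\mathrm B$ times the total score of the $p$-th sample at $\theta^0$. Under the null, $Z:=(Z_1,\dots,Z_P)$ is asymptotically standard Gaussian in $\rone^{Pr}$. The usual Wilks expansion (see \cite[Theorem 22]{ferg} and \cite{DB}) reads
$$
-2\log\lambda_i=R_i^2+o_P(1),\qquad R_i:=\Big|\sum_pe_i(p)Z_p\Big| .
$$
Conditions i)--ii) give local asymptotic normality. By Le Cam's lemmas, the expansion persists under the flare $(i,h)$, and $Z$ then converges in law to $\mathcal N(e_i\otimes\mathrm I_e^{1/2}h_1,\mathrm{Id})$.

For the upper bound, consider the flares with $h={}^t\mathrm Bb$ and $|b|=\mu$. Their log-likelihood ratio is $\langle e_i\otimes b,Z\rangle-\mu^2/2+o_P(1)$. Given tests $\phi_n$ of asymptotic level at most $\alpha$, pass to a subsequence along which $(\phi_n,Z)$ converges in law under the null, say to $(\phi,X)$. By Le Cam's third lemma, the powers against these flares converge to those of the Gaussian test $\ee[\phi\,|\,X]$. This test has level at most $\alpha$, so its smallest power is at most $\beta^*(\alpha)$.

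For attainment, note that the orthogonal group of $\rone^r$ acts on (\ref{eq:V}), and that $\beta_\pi(\alpha)$ is invariant and convex in $\pi$. Averaging a least favorable prior over the group gives an invariant one. This is a mixture, with some weights $\omega_i$, of the uniform laws on the $M$ spheres, so its likelihood ratio is $\sum\omega_ig(R_i)$. A maximin test is most powerful against this prior. Since the likelihood ratio has no atoms, the test is almost everywhere the indicator of $\{\sum\omega_ig(R_i)>c\}$. The continuous mapping theorem transfers its level and power to the original model. Finally, $(\rho_{i,j})$, $r$ and $\mu$ determine (\ref{eq:V}) up to a linear isometry. \qed

\subsection{Proof of Theorem \ref{thm:sliding}}

Write $S_j:=G^{-1/2}\sum_{p\in A_j}X_p\in\rone^r$ and $R_j:=|S_j|$. Here $\rho_{i,j}=(1-|i-j|/G)_+$. Let $C_1$ be the capacity of one sphere. It is attained by the uniform prior, and $C_1\le\frac r2\log(1+\mu^2/r)$. For one sphere the chi-square test is maximin, so Theorem \ref{thm:gauss} gives $\alpha_1(\beta)\sim e^{C_1}\alpha_0(\beta)$. By passing to subsequences, it suffices to treat the cases $M\le\mu^4$ and $M>\mu^4$ separately.

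\medskip\noindent\emph{The case $M\le\mu^4$.} Here $C\le C_1+\log M=O(\log\mu)$. By Theorem \ref{thm:gauss}, it is enough to prove that
\begin{equation}\label{eq:cap}
C=C_1+\log M-H(\kappa)+o(1).
\end{equation}
Let $\pi$ be uniform on $\VV$, and let $v=e_i\otimes\mu u$ with $|u|=1$. Then
$$
D_\pi(v)=C_1+\log M-\ee_v\log\sum_jQ_j,\qquad Q_j:=g(R_j)/g(R_i).
$$

By rotation invariance, $\ee_v\sqrt{Q_j}$ is the Hellinger affinity between the uniform mixtures over the spheres $i$ and $j$. By Cauchy--Schwarz and symmetry, it is at most $2\pp_v[R_j\ge R_i]^{1/2}$ for $j\neq i$. Put $\rho:=\rho_{i,j}$. The vectors $(S_i\mp S_j)/\sqrt{2(1\mp\rho)}$ have identity covariance and means $\mu\sqrt{(1\mp\rho)/2}\,u$. If $R_j\ge R_i$, their scalar product is nonpositive, so one of them makes an angle of at least $\pi/4$ with $u$. This has probability at most $2\pp[\chi_r^2\ge\mu^2(1-\rho)/4]$. Thus
\begin{equation}\label{eq:aff}
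\ee_v\sqrt{Q_j}\le K\exp\{-\mu^2(1-\rho_{i,j})/32\}.
\end{equation}
It follows that $\sum_j\sqrt{Q_j}$ is bounded in $L^1$. The terms with $|j-i|>k$ contribute at most $Ke^{-\kappa k/64}+o(1)$ to its mean.

For fixed $k$, one has $S_i=\mu u+O_P(1)$ and
$$
S_{i+k}-S_i=-|k|\mu u/G+G^{-1/2}\Xi_k ,
$$
where $\Xi_k$ is the noise of the $|k|$ entering samples minus that of the $|k|$ leaving ones. Also $(\log g)'(s)=\mu(1+o(1))$ uniformly for $s\ge1$. Hence
$$
\log Q_{i+k}=-\kappa|k|+\sqrt\kappa\,\langle u,\Xi_k\rangle+o_P(1),
$$
and these variables converge jointly in law to $(W_k)$. Since $0\le\log\sum Q_j\le2\log\sum\sqrt{Q_j}$, the bound (\ref{eq:aff}) gives uniform integrability. So $\ee_v\log\sum Q_j$ is bounded uniformly in $i$, and it tends to $H(\kappa)$ when $\min\{i,M-i\}\to\infty$.

Averaging over $i$ gives the lower bound in (\ref{eq:cap}). For the upper bound, add $\lfloor\sqrt M\rfloor$ samples and windows at each end. Under the original alternatives the new samples are pure noise, so $C$ is unchanged. Apply $C\le\sup_v\KL(\pp_v\|\qq)$, with $\qq$ the uniform mixture over the enlarged family. Every original window is now far from the ends, and (\ref{eq:cap}) follows.

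\medskip\noindent\emph{The case $M>\mu^4$.} Let $M_0:=\lceil\mu^3\rceil$, and let $C_0$ be the capacity of a run of $M_0$ consecutive windows. By the first case,
$$
e^{C_0}\alpha_0(\beta)\sim M_0e^{-H(\kappa)}\alpha_1(\beta).
$$
Cover the windows by $\lceil M/M_0\rceil$ runs, and reject if the optimal test of some run rejects. This gives the required upper bound on $\alpha^*(\beta)$.

For the lower bound, select $k\sim M/M_0$ runs that use disjoint data. Let $L_1,\dots,L_k$ be the likelihood ratios of their capacity-achieving priors. Under $\pp_0$ they are independent and identically distributed, with mean $1$. For $c>0$ and $a_l:=\min\{L_l,c\}$,
$$
\Big(\sum_lL_l-c\Big)_+\le\sum_l(L_l-c)_++\Big(\sum_la_l-c\Big)_+\le\sum_l(L_l-c)_++\frac1c\sum_{l\ne l'}a_la_{l'} .
$$
A test of level $\alpha$ with power at least $\beta$ against $k^{-1}\sum L_l$ therefore satisfies
$$
\beta\le\alpha c/k+\ee_0(L_1-c)_++k/c .
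$$
Take $x:=\mu^2/2-\mu\Phi^{-1}(\beta)$ and $c:=e^{x-C_0}$. By (\ref{eq:e1}),
$$
\ee_0(L_1-c)_+\le J(x)+6C_0/\mu^2=\beta-e^x\alpha_0(\beta)+o(1/\mu).
$$
Now $e^x\alpha_0(\beta)$ is of exact order $1/\mu$, and $k/c=O(\mu M\alpha_1(\beta))=o(1/\mu)$. Hence $\alpha\ge(1-o(1))\,ke^{C_0}\alpha_0(\beta)$, as required.

\medskip\noindent\emph{The limit $\kappa\to0$.} Realize $W_k$ as $B(\kappa k)$, where $B(t)+|t|$ is $\sqrt2$ times a two-sided standard Brownian motion. Then $\kappa\sum_ke^{W_k}\to\int_\rone e^{B(t)}\ud t$ almost surely. For $\kappa\le1$, the logarithm of the left-hand side lies between $\min_{[0,1]}B$ and $K+\sup_t(B(t)+|t|/2)$, and both are integrable. By Dufresne's identity \cite{duf}, the integral has the law of $1/\mathcal E_1+1/\mathcal E_2$, with independent standard exponential variables. Consequently
$$
H(\kappa)+\log\kappa\longrightarrow\ee\log(\mathcal E_1+\mathcal E_2)-2\,\ee\log\mathcal E_1=(1-\gamma)+2\gamma=1+\gamma .
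$$
This completes the proof. \qed

\end{document}
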